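# Almost-Linear Formulations for Robust Concave Utility Models with Bounded Curvature Ambiguity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scenario formulations of robust expected utility compare each of $M$ outcomes with each of the $N+1$ breakpoints of one utility function, so their size is of order $MN$. We show when this product can be replaced by almost a sum. Suppose that the data have $B$ bits and that the curvature of the unknown concave utility is known at every breakpoint within a factor $\kappa$. For every $\delta>0$, the comparisons then have an exact linear formulation with $O_\delta(\kappa B^5(M+N)N^\delta)$ nonzero coefficients. This gives a reformulation of the chance-constrained robust utility model for arbitrary scenario probabilities. It also shows that every concave piecewise-linear function with $B$-bit data can be evaluated separately in $M$ scenarios at size $O_\delta(B^5(M+N)N^\delta)$.

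The dependence on $\kappa$ is necessary. For equally spaced breakpoints and constant reference curvature, the factor $\kappa B^5$ improves to $\sqrt\kappa$, and every formulation needs $\Omega(M\min\{N,\kappa^{2/5}\}/\log^4(MN))$ inequalities. In that setting, with $N\le M\le N^{O(1)}$, size $MN^{o(1)}$ is attainable exactly when $\kappa=N^{o(1)}$.

*Key words:* robust expected utility, chance constraint, extended formulation, expander graph, nonnegative rank

## 1. Introduction

A planner who weighs idle time against overtime applies one utility function to every operating room in every scenario. The optimization model nevertheless gives each room and each scenario its own copy of that function. The cost of refining the utility is therefore multiplied by the number of scenarios.

This product appears in the robust utility model of Wang, Mehrotra and Peng, cited below as WMP. They find their mixed-integer reformulation slow to solve and turn to row generation. The subproblem of that method contains the same product, and it takes most of the running time on their finest grids. We ask whether the product belongs to the model or only to the way it is written. The answer depends on how precisely the curvature of the utility is known.

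### 1.1. Modeling Framework

The model of WMP is

$$
\text{(RUM)}\qquad \max_{x\in\mathcal X}\ \min_{u\in\mathscr U}\ \sum_{j\in\mathcal J}\mathbb E\big[u(f_j(x,\tilde\xi))\big]\quad\text{subject to}\quad \mathbb P\big(f_j(x,\tilde\xi)\le t_j\big)\ge1-\varepsilon\quad\forall j\in\mathcal J .
$$

Here $\tilde\xi$ has finitely many scenarios $\xi^\omega$, $\omega\in\Omega$, and $\mathscr U$ is a set of concave functions. We call a pair $i=(j,\omega)$ a *row*, so there are $M=|\mathcal J||\Omega|$ rows. Row $i$ has weight $p_i=\mathbb P(\tilde\xi=\xi^\omega)$ and outcome $y_i=f_j(x,\xi^\omega)$, which is affine in $x$.

Fix breakpoints $a_0<\dots<a_N$, with $N\ge2$, whose range contains all outcomes. After discretization, a utility is the piecewise-linear interpolant of its values $\theta_k=u(a_k)$, and the ambiguity set is a set $\Theta$ of such vectors. By Lemma 1 of WMP, the inner problem is

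$$
\text{(SP)}\qquad \min_{\theta\in\Theta,\ \alpha,\ \beta}\ \sum_{i=1}^M p_i(y_i\alpha_i+\beta_i)
$$

subject to

$$
a_k\alpha_i+\beta_i\ge\theta_k,\qquad i=1,\dots,M,\quad k=0,\dots,N. \tag{1}
$$

System (1) places $M$ lines above the graph of one unknown function. Its multipliers form the largest block of variables in the reformulation of WMP.

An *extended formulation* of a polyhedron is a linear system, possibly with additional variables, whose projection is that polyhedron. Our upper bounds count nonzero coefficients. Our lower bounds count only inequalities.

### 1.2. Illustrative Examples

**Bin packing with an ambiguous utility.** A row is a bin in a scenario, and $y_i$ is its load minus its capacity. Suppose that the planner knows, within a factor of two, how quickly the marginal value of time changes at each load. This is the case $\kappa=2$ of Corollary 1.

**Newsvendor with a known utility.** A row is an item in a scenario, and $y_i$ is the order minus the demand. With ambiguous probabilities, or a chance constraint on realized utility, the usual model has a separate constraint $t_i\le u(y_i)$ for every row. Corollary 2 compresses these constraints and keeps every $t_i$ available.

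### 1.3. Literature Review

**1.3.1. Robust expected utility.** Hu and Mehrotra (2015) and Armbruster and Delage (2015) obtain linear reformulations for sets of concave utilities. WMP add chance constraints, nonmonotone utilities and a norm ball. The same pairing of scenarios with breakpoints occurs in stochastic dominance models (Dentcheva and Ruszczyński 2003, Luedtke 2008). Goemans (2015) uses sorting networks to compress majorization constraints, in which all coordinates have equal weight. System (1) contains no weights, and a formulation of it must serve all weights at once.

**1.3.2. Extended formulations.** Yannakakis (1991) relates formulation size to nonnegative factorization. A single $N$-gon has a formulation with $O(N^{2/3})$ inequalities (Shitov 2020), and $O(\sqrt N)$ suffice if its vertices lie on a circle (Kwan et al. 2022). Some $N$-gons with integer coordinates of size $O(N^2)$ need $\Omega(\sqrt{N/\log N})$ inequalities (Fiorini et al. 2012). Thus modeling the rows separately can cost $\Omega(M\sqrt{N/\log N})$, however well each row is modeled.

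Tiwary et al. (2017) prove that a Cartesian product with a pyramid saves nothing over its factors. Liu (2026) constructs polytopes whose products save an unbounded number of inequalities. This is the closest earlier result on sharing that we know. Our bound applies to every utility of moderate bit length, and it allows the shared function to be a variable.

**1.3.3. Sources of the tools.** Evaluating one function many times at little extra cost goes back to Uhlig (1974) for Boolean circuits. Our hierarchy of hash tables resembles that of Goldreich and Ostrovsky (1996). We use the expanders of Guruswami et al. (2009), in the linear form given by Cheraghchi and Indyk (2015). Lemma 2 combines an estimate of Berinde et al. (2008) with an expansion argument of the kind used by Buhrman et al. (2002). Paying for signed errors out of positive slack is an idea found in Kwan et al. (2022), Hrubeš (2020) and Black et al. (2026). Proposition 1 uses the fooling-set method (see Fiorini et al. 2013).

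### 1.4. Contributions of This Paper

- For $B$-bit data and curvature known within a factor $\kappa$, we formulate (1) exactly with $O_\delta(\kappa B^5(M+N)N^\delta)$ nonzeros. Duality transfers the bound to the discretized (RUM).
- For every known concave piecewise-linear utility with $B$-bit data, we formulate the constraints $t_i\le u(y_i)$ with $O_\delta(B^5(M+N)N^\delta)$ nonzeros. No curvature assumption is needed.
- For a uniform grid, constant reference curvature and $N\le M\le N^{O(1)}$, we place the cost per row between $\min\{N,\kappa^{2/5}\}$ and $\min\{N,\kappa^{1/2}\}$, up to factors $N^{o(1)}$.

The curvature condition is an addition to the ambiguity set of WMP. Proposition 1 shows that without it, their system (1) is optimal up to a constant factor. Our constants grow rapidly as $\delta$ decreases, and we make no claim about solver times.

### 1.5. Organization

Section 2 states the upper bounds and Section 3 the lower bounds. Section 4 gives the construction, and Section 5 concludes. The proofs are in Appendix A.

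## 2. Model Formulation

### 2.1. The Curvature Band

The *kink* of $\theta$ at an interior breakpoint is its drop in slope,

$$
\nu_k(\theta)=\frac{\theta_k-\theta_{k-1}}{a_k-a_{k-1}}-\frac{\theta_{k+1}-\theta_k}{a_{k+1}-a_k}.
$$

Given reference kinks $\nu_k^0\ge0$ and an integer $\kappa\ge1$, the *curvature band* is

$$
\nu_k^0\le\nu_k(\theta)\le\kappa\nu_k^0,\qquad k=1,\dots,N-1. \tag{2}
$$

Let $\mathcal K$ be the polyhedron of all $(\theta,\alpha,\beta)$ satisfying (1) and (2).

We say that the data *have $B$ bits* if each $a_k$ is a ratio of $B$-bit integers and each nonzero $\nu^0_k$ lies in $[2^{-B},2^B]$. The kinks need not be rational. A fixed power utility on an equally spaced grid with fixed rational endpoints has $B=O(\log N)$. The *uniform case* is $a_k=k$ and $\nu_k^0=1$.

### 2.2. Reformulation of (RUM)

**Theorem 1.** *For every $\delta>0$ there is a constant $C_\delta$ with the following property. If the data have $B$ bits, then $\mathcal K$ has an explicit extended formulation with at most*

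$$
C_\delta\,\kappa B^5(M+N)N^\delta
$$

*nonzero coefficients. In the uniform case, $C_\delta\sqrt\kappa\,(M+N)N^\delta$ suffice.*

Further conditions on $\theta$ can be appended to this formulation. Let $\Theta$ be defined by (2) together with the conditions of WMP: normalization, pointwise bounds, and a ball $\|Q(\theta-\theta^0)\|\le1$ with $Q$ diagonal.

Collect all variables of Theorem 1 in a vector $\zeta$, and write $\theta=E\zeta$. Write its constraints, together with the normalization and the pointwise bounds, as $G\zeta\ge g$. Let $c(x)$ have entry $p_iy_i$ at $\alpha_i$, entry $p_i$ at $\beta_i$, and zeros elsewhere.

**Corollary 1.** *Suppose that the data have $B$ bits and $\theta^0\in\Theta$. For arbitrary scenario probabilities, the discretized (RUM) over $\Theta$ is equivalent to*

$$
\begin{aligned}
\max_{x\in\mathcal X,\ \psi\ge0,\ \phi}\quad & g^\top\psi+\phi^\top Q\theta^0-\|\phi\|_*\\
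\text{subject to}\quad & G^\top\psi+E^\top Q^\top\phi=c(x)
\end{aligned} \tag{3}
$$

*with the original chance constraints. The left side of the equations has $O_\delta(\kappa B^5(M+N)N^\delta)$ nonzeros and does not depend on the probabilities.*

**Corollary 2.** *Let $u$ be any concave piecewise-linear function on $[a_0,a_N]$ whose breakpoints $a_k$ and values $u(a_k)$ are ratios of $B$-bit integers. Then*

$$
\{(y,t)\in[a_0,a_N]^M\times\mathbb R^M:\ t_i\le u(y_i)\ \text{for all } i\}
$$

*has an extended formulation with $O_\delta(B^5(M+N)N^\delta)$ nonzeros.*

If $M\ge N$ and $B=N^{o(1)}$, each evaluation thus costs $N^{o(1)}$. A single evaluation can cost $N^{1/2-o(1)}$ under the same assumption on $B$.

## 3. Lower Bound Analysis

The next result holds for arbitrary real coefficients and any number of additional variables.

**Theorem 2.** *There is an absolute constant $c>0$ such that, in the uniform case, every extended formulation of $\mathcal K$ has at least*

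$$
c\,\frac{M\min\{N,\kappa^{2/5}\}}{\log^4(MN)}
$$

*inequalities.*

Theorems 1 and 2 immediately give a threshold.

**Corollary 3.** *In the uniform case with $N\le M\le N^{O(1)}$, the polyhedra $\mathcal K$ have formulations of size $MN^{o(1)}$ if and only if $\kappa=N^{o(1)}$.*

When the curvature may vanish, there is a bound without logarithmic loss.

**Proposition 1.** *Fix breakpoints $a_s,\dots,a_{s+n+1}$. Suppose that for each $j\in\{s+1,\dots,s+n\}$, the set $\Theta$ contains a concave $\theta^j$ whose kinks in this index range are positive at $j$ and zero elsewhere. Let $P$ be any polyhedron that contains the feasible region of (SP) and satisfies (1). Then every extended formulation of $P$ has at least $Mn$ inequalities.*

The power-utility ambiguity set in the experiments of WMP satisfies this hypothesis with $n=\Omega(N)$ on equally spaced grids. Take a short fixed interval on which the reference is strictly concave and strictly between its bounds. On the breakpoints in that interval, replace the reference by two chords meeting at $a_j$.

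Both lower bounds concern the feasible region of (SP). They do not restrict formulations designed for one fixed probability vector.

## 4. A Table-Sharing Scheme

A row needs exact information about the utility only near the point where its line touches the graph. Farther away, the slack in (1) can pay for errors. We first let all rows read a common table with controlled error, and then arrange that the slack always covers this error.

Fix an integer $L\ge1$. In this section and its proofs, constants in $O(\cdot)$ may depend on $L$. Let $m$ be the smallest power of two with $m^L\ge N+1$. Put

$$
[m]=\{0,\dots,m-1\},\qquad K=2\cdot4^L,\qquad S=(M+m^L)m^3 .
$$

### 4.1. Shared Lookups

**Lemma 1** (Cheraghchi and Indyk 2015, Theorem 12 and Lemma 8). *For all $n\ge0$ and $k\ge1$ there are explicit linear maps $H_1,\dots,H_D:\mathbb F_2^n\to\mathbb F_2^r$, with $r\le n$, $D\le(n+2)^{O(1)}$ and $2^r\le D2^{(1+1/L)k}$, such that*

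$$
\sum_{s=1}^D|H_s(Z)|\ge\tfrac34D|Z|\qquad\text{whenever }|Z|\le2^k .
$$

If $k>n$, or if the cited construction has $r>n$, take the identity map and $D=1$.

**Lemma 2.** *Take these maps, a set $Z$ with $1\le|Z|\le2^{k-1}$, and a function $f:\mathbb F_2^n\to[-\sigma,\sigma]$. There are functions $f_s:\mathbb F_2^r\to[-4\sigma,4\sigma]$ such that*

$$
f(x)\le\frac1D\sum_{s=1}^Df_s(H_sx)\quad\text{for all }x,\qquad\text{with equality on }Z .
$$

Let $X=[m]^j$ with $0\le j\le L$, and fix a constant $\sigma\ge0$. Give row $i$ *penalty variables* $\pi_i(l,d)\ge0$ for $1\le l\le j$ and $d\in[m]$, and put

$$
\Pi_i(x)=\sum_{l=1}^j\pi_i(l,x_l).
$$

We say that $\pi$ *points at* $x^1,\dots,x^M\in X$ if $\pi_i(l,d)=\sigma\mathbf 1(d\ne x^i_l)$ for all $i,l,d$.

**Lemma 3.** *There are explicit linear systems, with auxiliary variables, that have the following properties.*

*(a) (Lookup.) The system has $O(S)$ nonzeros. It involves $\pi$, a variable table $(e(x))_{x\in X}$ and answers $t_i$, and it implies*

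$$
|t_i-e(x)|\le K\Pi_i(x)\qquad\text{for all }i,x .
$$

*It is solvable whenever $|e|\le\sigma$, $\pi$ points at $x^1,\dots,x^M$, and $t_i=e(x^i)$.*

*(b) (Product.) Fix $q:X\to[0,1]$ with rational values of $O(B)$ bits. The system has $O(BS)$ nonzeros. It involves $\pi$, multiplicands $r_i$ and answers $t_i$, and it implies*

$$
|t_i-q(x)r_i|\le4K\Pi_i(x)\qquad\text{for all }i,x .
$$

*It is solvable whenever $|r_i|\le\sigma$, $\pi$ points at $x^1,\dots,x^M$, and $t_i=q(x^i)r_i$.*

### 4.2. A Colored Tree of Intervals

Set $a_k=a_N$ for $N<k<m^L$, and set $\nu^0_k=0$ for $k=0$ and $k\ge N$. A *node* $I$ of level $j$ is a string in $[m]^j$. It contains the indices whose $L$-digit base-$m$ expansion begins with $I$. Its children are the strings $Id$, $d\in[m]$. Let $[I]$ be the interval spanned by its breakpoints. The *width* of $I$ is the length of $[I]$, and its *mass* is $\sum_{k\in I}\nu_k^0$.

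Define constants, depending only on $L$, by $A_L=W_L=0$ and

$$
W_{j-1}=W_j+1+LA_j,\qquad A_{j-1}=A_j+5K+KW_{j-1}. \tag{4}
$$

Put $n_0=\lceil2\sqrt{\kappa W_0}\rceil$ and $n_1=4Ln_0+2L+2$.

**Colors.** A node is *null* if its width or mass is zero. The null nodes of one level share a color and have scale $\sigma(I)=0$.

For any other node, round its width and mass down to powers of two, $\ell$ and $\gamma$. Its *type* is $(j,\ell,\gamma)$, and its scale is $\sigma(I)=4\kappa\ell\gamma$. Number the nodes of each type from left to right. The *color* of a node is its type together with its number modulo $n_1$.

A color $\chi$ determines the scale, written $\sigma(\chi)$. The scale of a child never exceeds that of its parent. A triple $(\chi,d,\chi')$ *occurs* if some node $I$ has color $\chi$ and its child $Id$ has color $\chi'$.

**Transfer maps.** Let $u$ interpolate $\theta$. We describe a line on $[I]$ by its heights $w=(w_1,w_2)$ above $u$ at the two ends of $[I]$. If $[I]$ is a point, we use the constant function at height $w_1$.

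For $b=1,2$, let $q_b(I,d)\in[0,1]$ be the relative position in $[I]$ of the $b$th end of $[Id]$, taken as zero if $[I]$ is a point. Let $\eta_b(I,d)$ be the value at that end of the chord of $u$ over $[I]$, minus the value of $u$. The same line then has heights

$$
\Phi_{I,d}(w)_b=w_1+q_b(I,d)(w_2-w_1)+\eta_b(I,d)
$$

on $[Id]$. Each $q_b(I,d)$ is a fixed rational of $O(B)$ bits. Each $\eta_b(I,d)$ is a linear form in at most three entries of $\theta$.

Below, vector inequalities are componentwise, and a scalar stands for the vector with both entries equal to it.

**Lemma 4.** *Let $\theta$ satisfy (2), and let a line lie above $u$ on $[a_0,a_N]$. There are vectors $w(I)\in\mathbb R^2$, and one representative node $J_\chi$ of each color $\chi$, with the following properties.*

1. *For $I$ of level $j$, we have $0\le w(I)\le(W_j+1)\sigma(I)$ and $|w_2(I)-w_1(I)|\le\sigma(I)$. If $j<L$, then $|\eta_b(I,d)|\le\sigma(I)$.*
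2. *For every child $Id$, we have $\Phi_{I,d}(w(I))\ge w(Id)$.*
3. *If $Id$ has level $j$ and is not a representative, then $\Phi_{I,d}(w(I))\ge W_{j-1}\sigma(Id)$.*
4. *The heights of the given line at $a_0$ and $a_N$ are at least $w(\mathrm{root})$.*

### 4.3. The Linear System

Each row keeps variables only for colors and occurring triples. We suppress the row index. For each color $\chi$ there are a vector $w_\chi\ge0$ and penalties $\pi_\chi\ge0$, with sums $\Pi_\chi$.

For each color $\chi$ of level less than $L$, we install the following copies of Lemma 3. Each copy serves all $M$ rows and uses the scale $\sigma(\chi)$ and the penalties $\pi_\chi$.

- For each $d$ and $b$, one product system has table $q_b(\cdot,d)$ and multiplicand $w_{\chi,2}-w_{\chi,1}$. One lookup system has table $\eta_b(I,d)$ on nodes $I$ of color $\chi$, and zero on other nodes. Let $(z_{\chi,d})_b$ be $w_{\chi,1}$ plus the two answers.
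- For each occurring triple $(\chi,d,\chi')$, one lookup system has table $I\mapsto\sigma(\chi)\mathbf 1(Id\text{ does not have color }\chi')$. Its answer is $\rho_{\chi,d,\chi'}$.

For every row and every occurring triple, with $\chi'$ of level $j$, add a variable $\mu_{\chi,d,\chi'}\ge0$ and the constraints

$$
z_{\chi,d}+W_{j-1}\rho_{\chi,d,\chi'}\ \ge\ w_{\chi'}+LA_j\mu_{\chi,d,\chi'}, \tag{5}
$$

$$
\pi_{\chi'}(j,d)\le\mu_{\chi,d,\chi'},\qquad \pi_{\chi'}(l,d')\le\pi_\chi(l,d')+\mu_{\chi,d,\chi'}\quad(l<j,\ d'\in[m]). \tag{6}
$$

Finally, impose (2) and, for every row,

$$
(a_0\alpha+\beta-\theta_0,\ a_N\alpha+\beta-\theta_N)\ \ge\ w_{\mathrm{root}}. \tag{7}
$$

**Lemma 5.** *The projection of this system onto $(\theta,\alpha,\beta)$ is $\mathcal K$.*

## 5. Concluding Remarks

For data of moderate bit length, scenarios can share one utility function at almost linear total cost, provided that its curvature is known within a subpolynomial factor. In the uniform case with polynomially many rows, polynomial uncertainty about curvature forces a polynomial cost per row. Information about risk aversion therefore affects the size of the model as well as its conservatism.

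We have not determined the exact exponent of $\kappa$, nor whether the dependence on $B$ can be removed. Corollary 2 has no general analogue for two attributes. A pyramid over a polygon of Fiorini et al. (2012) is the region between zero and a concave function of two variables, and its Cartesian powers save nothing by Tiwary et al. (2017).

## References

Armbruster B, Delage E (2015) Decision making under uncertainty when preference information is incomplete. *Management Science* 61(1):111–128.

Berinde R, Gilbert AC, Indyk P, Karloff H, Strauss MJ (2008) Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Proc. 46th Allerton Conference*.

Black AE, Hertrich C, Kober S, Loho G (2026) Two linear programs are better than one. arXiv:2610.15909.

Buhrman H, Miltersen PB, Radhakrishnan J, Venkatesh S (2002) Are bitvectors optimal? *SIAM Journal on Computing* 31(6):1723–1744.

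Cheraghchi M, Indyk P (2015) Nearly optimal deterministic algorithm for sparse Walsh-Hadamard transform. arXiv:1504.07648.

Dentcheva D, Ruszczyński A (2003) Optimization with stochastic dominance constraints. *SIAM Journal on Optimization* 14(2):548–566.

Fiorini S, Kaibel V, Pashkovich K, Theis DO (2013) Combinatorial bounds on nonnegative rank and extended formulations. *Discrete Mathematics* 313(1):67–83.

Fiorini S, Rothvoß T, Tiwary HR (2012) Extended formulations for polygons. *Discrete & Computational Geometry* 48(3):658–668.

Goemans MX (2015) Smallest compact formulation for the permutahedron. *Mathematical Programming* 153(1):5–11.

Goldreich O, Ostrovsky R (1996) Software protection and simulation on oblivious RAMs. *Journal of the ACM* 43(3):431–473.

Guruswami V, Umans C, Vadhan S (2009) Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM* 56(4).

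Hrubeš P (2020) On ε-sensitive monotone computations. *Computational Complexity* 29.

Hu J, Mehrotra S (2015) Robust decision making over a set of random targets or risk-averse utilities with an application to portfolio optimization. *IIE Transactions* 47(4):358–372.

Kwan M, Sauermann L, Zhao Y (2022) Extension complexity of low-dimensional polytopes. arXiv:2006.08836v3.

Liu M (2026) Unbounded savings in the extension complexity of Cartesian products. arXiv:2611.33631.

Luedtke J (2008) New formulations for optimization under stochastic dominance constraints. *SIAM Journal on Optimization* 19(3):1433–1450.

Shitov Y (2020) Sublinear extensions of polygons. arXiv:1412.0728v2.

Tiwary HR, Weltge S, Zenklusen R (2017) Extension complexities of Cartesian products involving a pyramid. arXiv:1702.01959.

Uhlig D (1974) On the synthesis of self-correcting schemes from functional elements with a small number of reliable elements. *Mathematical Notes* 15:558–562.

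Wang S, Mehrotra S, Peng C. Robust concave utility maximization over chance constraints. Manuscript.

Yannakakis M (1991) Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences* 43(3):441–466.

## Appendix A: Proofs of Lemmas and Theorems

### A.1. Proof of Lemma 2

Call the $D$ pairs $(s,H_sx)$ the *cells* of $x$. Start with $Z'=Z$. While some $x\notin Z'$ has more than $D/2$ of its cells among the cells of $Z'$, add it to $Z'$. After $|Z|$ additions, $Z'$ would have $2|Z|\le2^k$ elements and fewer than $\frac32D|Z|$ cells, contrary to Lemma 1. So the process stops with $|Z'|<2^k$.

Let $U$ be the cell–element incidence matrix of $Z'$, divided by $D$. We claim that $\|Uv\|_1\ge\frac12\|v\|_1$ for all $v\in\mathbb R^{Z'}$. Order the elements so that $|v_1|\ge|v_2|\ge\cdots$. Let $c_t$ count the cells of element $t$ that belong to no earlier element. The triangle inequality in each cell gives

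$$
D\|Uv\|_1\ge\sum_t|v_t|(2c_t-D).
$$

By Lemma 1, the first $t$ of the numbers $2c_1-D,2c_2-D,\dots$ have sum at least $Dt/2$. Summation by parts proves the claim.

Comparing support functions, the image under $U^\top$ of the cube of radius $2\sigma$ contains the cube of radius $\sigma$. We can therefore give the cells of $Z'$ values in $[-2\sigma,2\sigma]$ whose averages equal $f$ on $Z'$. Give every other cell the value $4\sigma$. An element outside $Z'$ has value $4\sigma$ on at least half its cells, so its average is at least $\sigma$. □

### A.2. Proof of Lemma 3

**(a)** It suffices to enforce $e(x)\le t_i+K\Pi_i(x)$ and then add a second copy for $(-e,-t)$.

*Construction.* Identify $X_0=X$ with a vector space over $\mathbb F_2$ by writing each digit in binary. For $h=1,\dots,L$, put $g_h=m^{L-h}$. Lemma 1 with $2^k=2g_h$ gives maps $H_{h,s}:X_{h-1}\to X_h$, for $s=1,\dots,D_h$. Here

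$$
D_h=(\log 2m)^{O(1)},\qquad |X_h|\le4D_hg_hm,\qquad |X_L|\le4D_L .
$$

For a sequence $\mathbf s=(s_1,\dots,s_h)$, let $H_{\mathbf s}:X\to X_h$ be the composite map.

At stage $h\ge1$, divide the rows into consecutive groups of size $g_h$, the last possibly smaller. At stage $0$, all rows form one group. These partitions are nested, and stage $L$ consists of single rows.

For each stage-$h$ group $\mathcal G$ and each sequence $\mathbf s$ of length $h$, introduce a variable table $f_{\mathcal G,\mathbf s}$ on $X_h$. The stage-$0$ table is $e$. If $\mathcal G$ is a stage-$h$ group with parent $\mathcal G^-$, and $\mathbf s$ has length $h-1$, impose

$$
f_{\mathcal G^-,\mathbf s}(y)\le\frac1{D_h}\sum_{s=1}^{D_h}f_{\mathcal G,(\mathbf s,s)}(H_{h,s}y)\qquad\forall y\in X_{h-1}. \tag{8}
$$

Now let $\mathbf s$ have length $L$. By linearity, $H_{\mathbf s}x=\sum_{l=1}^jH^l_{\mathbf s}(x_l)$ for suitable maps $H^l_{\mathbf s}:[m]\to X_L$. For each row $i$, introduce tables $F^0_{i,\mathbf s},\dots,F^j_{i,\mathbf s}$ on $X_L$, with $F^j_{i,\mathbf s}=f_{\{i\},\mathbf s}$. For all $l$, $y$ and $d$, impose

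$$
F^l_{i,\mathbf s}\big(y+H^l_{\mathbf s}(d)\big)\le F^{l-1}_{i,\mathbf s}(y)+K\pi_i(l,d),\qquad \operatorname*{avg}_{\mathbf s}F^0_{i,\mathbf s}(0)\le t_i. \tag{9}
$$

*Validity.* Chain the inequalities (8), and then follow (9) along the digits of $x$. This gives

$$
e(x)\le\operatorname*{avg}_{\mathbf s}f_{\{i\},\mathbf s}(H_{\mathbf s}x)\le t_i+K\Pi_i(x).
$$

*Solvability.* Choose the tables stage by stage using Lemma 2, with $Z=\{H_{\mathbf s}x^i:i\in\mathcal G\}$. This set has at most $g_h$ elements. The stage-$h$ tables are bounded by $4^h\sigma$. Equality on $Z$ gives

$$
e(x^i)=\operatorname*{avg}_{\mathbf s}f_{\{i\},\mathbf s}(H_{\mathbf s}x^i).
$$

Fix $i$ and $\mathbf s$, and put $f^*=f_{\{i\},\mathbf s}(H_{\mathbf s}x^i)$. For $l<j$, let $F^l_{i,\mathbf s}$ equal $f^*$ at the partial sum $\sum_{l'\le l}H^{l'}_{\mathbf s}(x^i_{l'})$, and $f^*+K\sigma$ elsewhere. Since $K=2\cdot4^L$, all these tables, including $F^j_{i,\mathbf s}$, are at most $f^*+K\sigma$.

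If $y$ is the partial sum for $l-1$ and $d=x^i_l$, the first inequality of (9) is an equality. Otherwise its right side is at least $f^*+K\sigma$. The second inequality of (9) is an equality.

*Size.* Stage $h$ of (8) has $(M/g_h+1)|X_{h-1}|(\log2m)^{O(1)}$ nonzeros, which is at most $(M+m^L)m^2(\log2m)^{O(1)}$. System (9) has $Mm(\log2m)^{O(1)}$ nonzeros. The total is $O(S)$.

**(b)** First let $e:X\to\{0,1\}$ be fixed. Apply (a) to the table $\sigma e$, with answers $o_i$. For a multiplicand $r_i$, introduce $r_i^e$ and impose

$$
|r_i^e|\le o_i,\qquad |r_i^e-r_i|\le\sigma-o_i .
$$

Considering $e(x)=0$ and $e(x)=1$ separately gives $|r_i^e-e(x)r_i|\le K\Pi_i(x)$. At the intended values, $r_i^e=e(x^i)r_i$ is feasible.

Write $q=q'/q''$, where $0\le q'\le q''$ and $\frac12\le q''<1$, and both have binary expansions of length $O(B)$:

$$
q'=\sum_{l\ge1}2^{-l}e'_l,\qquad q''=\sum_{l\ge1}2^{-l}e''_l .
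$$

Apply the preceding construction to each $e'_l$ with multiplicand $r_i$, and to each $e''_l$ with multiplicand $t_i$. Add the equation

$$
\sum_l2^{-l}r_i^{e'_l}=\sum_l2^{-l}t_i^{e''_l}.
$$

Every solution satisfies $|q'(x)r_i-q''(x)t_i|\le2K\Pi_i(x)$. Dividing by $q''(x)$ gives the asserted bound. The intended values have $|t_i|\le\sigma$ and $q'(x^i)r_i=q''(x^i)t_i$, so they extend to a solution. □

### A.3. Proof of Lemma 4

Extend $u$ beyond $[a_0,a_N]$ along its first and last pieces. Let $v$ minimize the height of the given line above $u$ on $[a_0,a_N]$. By the first-order optimality condition, some supporting line $\lambda$ of $u$ at $v$ lies below the given line on that interval.

*Lines and margins.* Let $v_I$ be the point of $[I]$ nearest to $v$. Put $\lambda_{\mathrm{root}}=\lambda$ and $c_{\mathrm{root}}=0$. Let $I'$ be a child of $I$, of level $j$. If $v_{I'}=v_I$, set $\lambda_{I'}=\lambda_I$. Otherwise let $\lambda_{I'}$ be any supporting line of $u$ at $v_{I'}$. Define

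$$
\Delta(I')=(\lambda_I-u)(v_{I'})\ge0,\qquad c_{I'}=\min\{c_I+\Delta(I'),\ W_j\sigma(I')\}.
$$

Then

$$
\lambda_I\ge\lambda_{I'}+\Delta(I')\quad\text{on }[I']. \tag{10}
$$

This is trivial if $v_{I'}=v_I$. Otherwise $v_{I'}$ is the end of $[I']$ nearest to $v_I$, equality holds there, and the ordering of supporting slopes gives the rest.

Let $w(I)$ be the values of $\lambda_I+c_I-u$ at the two ends of $[I]$. Property 4 holds by the choice of $\lambda$.

*Property 1.* By (2), the supporting slopes of $u$ at points of $[I]$ differ by at most $\kappa$ times the mass of $I$. Hence $0\le\lambda_I-u\le\sigma(I)$ on $[I]$, which gives the bounds on $w(I)$. The chord of $u$ over $[I]$ is at most $\sigma(I)$ below $\lambda_I$ at both ends, and thus throughout $[I]$. Since $u$ lies between the chord and $\lambda_I$, the bound on $\eta_b$ follows.

*Property 2.* For $I'=Id$, the vector $\Phi_{I,d}(w(I))$ lists the values of $\lambda_I+c_I-u$ at the ends of $[I']$. By (10),

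$$
\Phi_{I,d}(w(I))\ge w(I')\qquad\text{and}\qquad\Phi_{I,d}(w(I))\ge c_I+\Delta(I'). \tag{11}
$$

*Representatives.* Non-null nodes of one type have disjoint intervals. Call such a node *far* if at least $2Ln_0+L$ nodes of its type lie strictly between it and $v$.

Two distinct nodes of one non-null color have at least $n_1-1=2(2Ln_0+L)+1$ nodes of their type between them. At most one of these contains $v$, so at least one of the two nodes is far. Each non-null color therefore has at most one node that is not far. Choose that node as representative if it exists. Choose all other representatives arbitrarily.

*Property 3.* For a null child, the claim follows from (11). Otherwise the child $I'=Id$ is far. Let its type be $(j,\ell,\gamma)$, and let $I_0,\dots,I_j=I'$ be its path from the root.

The points $v_{I_0},\dots,v_{I_j}$ move monotonically from $v$ to the near end of $[I']$. At most $L$ of the intervening nodes of this type contain one of these points. So for some $l\le j$, at least $2n_0$ such nodes lie strictly between $v_{I_{l-1}}$ and $v_{I_l}$.

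The $n_0$ of them farthest from $v_{I_l}$ have total mass at least $n_0\gamma$, and their distance from $v_{I_l}$ is at least $n_0\ell$. Summing over the breakpoints strictly between the two points, and using (2),

$$
\Delta(I_l)\ge\sum_k\nu_k(\theta)\,|v_{I_l}-a_k|\ge n_0^2\ell\gamma\ge W_0\sigma(I').
$$

For $l\le l'<j$, the cap $W_{l'}\sigma(I_{l'})$ is at least $W_{j-1}\sigma(I')$. The recursion for the margins therefore gives $c_I+\Delta(I')\ge W_{j-1}\sigma(I')$. Now apply (11). □

### A.4. Proof of Lemma 5

*Every solution projects into $\mathcal K$.* Fix a solution and a row. Say that $w$ *covers* $I$ if the line described by $w$ is at least $u$ at every breakpoint of $I$. Covering is preserved when $w$ increases. Also, $w$ covers $I$ if $\Phi_{I,d}(w)$ covers $Id$ for every $d$.

We show by downward induction that, for each node $I$ of level $j$ and color $\chi$,

$$
w_\chi+A_j\Pi_\chi(I)\quad\text{covers }I. \tag{12}
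$$

At level $L$, this follows from $w_\chi\ge0$.

Let $I$ have level $j-1$ and color $\chi$, and let $Id$ have color $\chi'$. Omit the subscripts on $z$, $\rho$ and $\mu$. The table defining $\rho$ vanishes at $I$. Lemma 3 and (6) give

$$
\Phi_{I,d}(w_\chi)\ge z-5K\Pi_\chi(I),\qquad \rho\le K\Pi_\chi(I),\qquad \Pi_{\chi'}(Id)\le\Pi_\chi(I)+L\mu .
$$

Adding a scalar commutes with $\Phi_{I,d}$. By (4) and (5),

$$
\begin{aligned}
\Phi_{I,d}\big(w_\chi+A_{j-1}\Pi_\chi(I)\big)
&\ge z+W_{j-1}\rho+A_j\Pi_\chi(I)\\
&\ge w_{\chi'}+A_j\big(\Pi_\chi(I)+L\mu\big)\\
&\ge w_{\chi'}+A_j\Pi_{\chi'}(Id).
\end{aligned}
$$

The last vector covers $Id$ by induction. This proves (12).

The root is the empty string, so its penalty sum is zero. Thus $w_{\mathrm{root}}$ covers the root, and (7) implies (1).

*Every point of $\mathcal K$ extends to a solution.* Apply Lemma 4 to each row. Let $\pi_\chi$ point at that row's representative $J_\chi$, and set

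$$
w_\chi=w(J_\chi),\qquad z_{\chi,d}=\Phi_{J_\chi,d}(w_\chi),
$$

$$
\rho_{\chi,d,\chi'}=\sigma(\chi)\mathbf 1(J_\chi d\text{ does not have color }\chi'),\qquad \mu_{\chi,d,\chi'}=\sigma(\chi')\mathbf 1(J_\chi d\ne J_{\chi'}).
$$

By Property 1, all copies of Lemma 3 are solvable with these values. Property 4 gives (7).

For an occurring triple we have $\sigma(\chi')\le\sigma(\chi)$. If $J_\chi d=J_{\chi'}$, the digits agree and (6) follows. Otherwise (6) holds because $\pi_{\chi'}\le\sigma(\chi')=\mu$.

It remains to check (5). If $J_\chi d=J_{\chi'}$, it is Property 2. Otherwise its right side is at most

$$
(W_j+1+LA_j)\sigma(\chi')=W_{j-1}\sigma(\chi').
$$

If $J_\chi d$ has color $\chi'$, then it is not a representative, and Property 3 gives $z\ge W_{j-1}\sigma(\chi')$. If it has another color, then $z\ge0$ and $\rho=\sigma(\chi)\ge\sigma(\chi')$. In both cases (5) holds. □

### A.5. Proof of Theorem 1

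Let $\Lambda$ be the number of occurring triples. The system uses $O(\Lambda)$ copies of Lemma 3. Its remaining constraints have $O(\Lambda(Mm+m^L))$ nonzeros. Since $m=O(N^{1/L})$, the total is

$$
O\big(\Lambda B(M+N)m^3\big).
$$

Distinct $B$-bit breakpoints satisfy $\log N=O(B)$. Every nonzero width and mass therefore lies between $2^{-O(B)}$ and $2^{O(B)}$. There are $O(B^2)$ types and $O(B^2\sqrt\kappa)$ colors, so $\Lambda=O(mB^4\kappa)$. The total is $O(\kappa B^5(M+N)m^4)$.

In the uniform case, call a node *interior* if all its indices lie in $\{1,\dots,N-1\}$. The interior nodes of one level are consecutive and have equal widths and equal masses. Their colors thus depend only on their positions modulo $n_1$. Their children are interior, and child $d$ of position $t$ has position $mt+d$. Hence interior parents give $O(mn_1)$ triples.

At each level, at most two nodes contain index $0$ or $N$. All remaining nodes are null and have null children. So $\Lambda=O(m\sqrt\kappa)$. As $B=O(\log N)=O(m)$, the total is $O(\sqrt\kappa(M+N)m^5)$.

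Take $L=\lceil5/\delta\rceil$ and apply Lemma 5. □

### A.6. Proofs of Corollaries 1 and 2

By Theorem 1, problem (SP) is

$$
\min\{c(x)^\top\zeta:\ G\zeta\ge g,\ \|Q(E\zeta-\theta^0)\|\le1\}.
$$

Its value is finite, because $\Theta$ is bounded and every $y_i$ lies in $[a_0,a_N]$. The vector $\theta^0$ extends to a point that satisfies the linear constraints and satisfies the norm constraint strictly. Strong duality therefore holds with dual attainment. The dual is (3) with $x$ fixed, and maximizing over $x$ proves Corollary 1.

For Corollary 2, merge collinear pieces and write $u(y)=\min_k(s_ky+b_k)$, where piece $k$ is $[a_{k-1},a_k]$. The case of at most two pieces is trivial. For $y_i\in[a_0,a_N]$, the condition $t_i\le u(y_i)$ reads

$$
s_ky_i-t_i\ge-b_k\qquad\text{for all }k .
$$

This is (1) with breakpoints $s_k$, taken in increasing order, and with $\alpha_i=y_i$, $\beta_i=-t_i$ and $\theta_k=-b_k$.

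The segment joining $(s_{k+1},-b_{k+1})$ to $(s_k,-b_k)$ has slope $a_k$. So this $\theta$ is concave, with kink $a_k-a_{k-1}$ at each interior $s_k$. These data have $O(B)$ bits. Apply Theorem 1 with these reference kinks and $\kappa=1$. Then fix $\theta$ and add the bounds on $y$. □

### A.7. Proof of Theorem 2

We use the following consequence of Farkas' lemma (Yannakakis 1991). Suppose that a polyhedron has an extended formulation with $R$ inequalities. Then the slack of any valid inequality that is tight somewhere equals, on the lifted polyhedron, a fixed nonnegative combination of those $R$ slacks.

Put $T=\lfloor c_0\min\{N,\kappa^{2/5}\}\rfloor$, where $c_0\le\frac12$ is a small absolute constant, and put $h=\lceil10\ln(MN)\rceil$. Fixing $\theta$ and $\alpha$ in $\mathcal K$ leaves a translated orthant with $2^M$ nonempty faces, so $R\ge M$. This settles the case $T<8$. For $T\ge8$, we assume $R\le MT/h^4$ and derive a contradiction.

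*Test points.* For $j\in\{1,\dots,T\}$ and $s\in\{\pm1\}^M$, take

$$
\theta_k=-\tfrac12k^2-\tfrac12(\kappa-1)|k-j| .
$$

Let line $i$ be the tangent to $-k^2/2$ at $j$, plus $\frac12s_i(\kappa-1)(k-j)$. This point lies in $\mathcal K$, and the slack of constraint $(i,k)$ is

$$
V_{ij}(k)=\tfrac12(k-j)^2+(\kappa-1)\big(s_i(k-j)\big)_+ .
$$

Restrict $k$ to $\{1,\dots,T\}$. Each of these constraints is tight when $j=k$. So there are nonnegative $M\times T$ matrices $F_t$, independent of $j$ and $s$, and numbers $b_t(j,s)\ge0$ such that

$$
V_{ij}=\sum_{t=1}^Rb_t(j,s)\,F_t(i,\cdot).
$$

From now on let $2\le j\le T-1$. Call $(i,k)$ *small for $j$* if $s_i=1$ and $k\le j$, or if $s_i=-1$ and $k>j$. Small entries have $V_{ij}(k)\le T^2$.

*Removing dominant rows.* The $h$ rows of $F_t$ with the largest Euclidean norms are said to *own* $t$. If $M<h$, all rows own $t$. Let $F'_t$ be $F_t$ with these rows set to zero, and put

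$$
V'_{ij}=\sum_tb_t(j,s)F'_t(i,\cdot),\qquad\text{so that }0\le V'_{ij}\le V_{ij}.
$$

Let $\nabla$ be the second-difference matrix with rows $2,\dots,T-1$ and columns $1,\dots,T$. Then $\|\nabla\|\le4$ and $\nabla V_{ij}=\mathbf 1+(\kappa-1)e_j$, where $e_j$ is a unit vector. Let $P_i$ be the orthogonal projection onto the span of $\mathbf 1$ and the vectors $\nabla F_t(i,\cdot)$ with $t$ owned by $i$. Define

$$
y_{ij}=\nabla^\top(\mathrm{Id}-P_i)e_j .
$$

These vectors do not depend on $s$, and $\|y_{ij}\|_1\le4\sqrt T$. The vector $y_{ij}$ is orthogonal to $F_t(i,\cdot)$ whenever $i$ owns $t$. Hence

$$
\langle y_{ij},V'_{ij}\rangle=\langle y_{ij},V_{ij}\rangle=(\kappa-1)\big(1-(P_i)_{jj}\big).
$$

The ranks of the $P_i$ sum to at most $M+Rh$. Therefore

$$
\sum_{i,j}\langle y_{ij},V'_{ij}\rangle\ge(\kappa-1)\big(M(T-3)-Rh\big)\ge\tfrac12(\kappa-1)MT. \tag{13}
$$

*Choosing the signs.* Let $\tilde y_{ij}$ be $y_{ij}$ with its entries $k\le j$ negated, and put $g_{itj}=\langle\tilde y_{ij},F'_t(i,\cdot)\rangle$. We claim that some $s$ satisfies, for all $t$ and $j$,

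$$
\Big|\sum_is_ig_{itj}\Big|\le\Big(h\sum_ig_{itj}^2\Big)^{1/2},\qquad \|F'_t\|_F^2\le2h\sum_{(i,k)\text{ small for }j}F_t(i,k)^2. \tag{14}
$$

Choose $s$ uniformly at random, and fix $t$ and $j$. By Hoeffding's inequality, the first condition fails with probability at most $2e^{-h/2}$.

For the second, sort the rows of $F_t$ by decreasing norm and cut them into batches of $h$. Independently for each row, with probability at least $\frac12$, its small entries carry at least half of its squared norm. Except with probability at most $M2^{-h}$, every full batch contains such a row. The squared norm of the following batch is then at most $2h$ times the squared norm of that row's small entries. Summing over batches gives the second condition.

Since $RT(2e^{-h/2}+M2^{-h})<1$, a suitable $s$ exists. Fix it and write $b_{tj}=b_t(j,s)$.

*Two norm estimates.* At a small entry, nonnegativity gives $\sum_tb_{tj}^2F_t(i,k)^2\le V_{ij}(k)^2\le T^4$. By (14),

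$$
\sum_{t,j}b_{tj}^2\|F'_t\|_F^2\le2hMT^6. \tag{15}
$$

For fixed $i$, the matrix with rows $y_{ij}$ has operator norm at most $4$. Classify the positions $k>j$ by the leading binary place at which $k-1$ and $j-1$ differ. This gives $\lceil\log_2T\rceil$ families, each made of rectangles with disjoint rows and disjoint columns. Restricting a matrix to one family does not increase its norm. So the matrix with rows $\tilde y_{ij}$ has norm $O(h)$, and

$$
\sum_{i,j}g_{itj}^2=O(h^2)\,\|F'_t\|_F^2. \tag{16}
$$

*Conclusion.* The vector $y_{ij}$ equals twice its restriction to the small entries, plus $s_i\tilde y_{ij}$. The first part contributes at most $MT\cdot8\sqrt T\cdot T^2=8MT^{7/2}$ to the left side of (13).

By (14), the Cauchy–Schwarz inequality in $j$, and (16), the second part contributes

$$
\sum_{t,j}b_{tj}\sum_is_ig_{itj}\le O(h^{3/2})\sum_t\Big(\sum_jb_{tj}^2\Big)^{1/2}\|F'_t\|_F .
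$$

By the Cauchy–Schwarz inequality in $t$ and (15), this is $O(h^2\sqrt{RM}\,T^3)$. Since $R\le MT/h^4$, it is $O(MT^{7/2})$.

Now (13) gives $\kappa-1\le CT^{5/2}\le Cc_0^{5/2}\kappa$ for an absolute constant $C$. Because $T\ge8$ forces $\kappa\ge2$, this is impossible when $c_0$ is small enough. Hence $R>MT/h^4$. □

### A.8. Proof of Proposition 1

For each row $i$ and each $j\in\{s+1,\dots,s+n\}$, form a feasible point of (SP) as follows. Take $\theta=\theta^j$. Let line $i$ extend the piece to the left of $a_j$, and let every other line extend the piece to the right. Pair this point with constraint $(i,j+1)$ of (1). That constraint has positive slack at the point, and it is tight elsewhere in the feasible region.

At the point for $(i,j)$, the constraint paired with $(i',j')$ has positive slack in exactly two cases:

- $i'=i$ and $j'\ge j$;
- $i'\ne i$ and $j'+1<j$.

So for two distinct pairs, at least one of the two cross slacks is zero.

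Apply the factorization stated at the start of A.7. For each pair, some term of the factorization is positive at its point and its constraint. If one term served two distinct pairs, both cross slacks would be positive. There are therefore at least $Mn$ terms, and so at least $Mn$ inequalities. □
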